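# Degree Five Is the Threshold for Homogeneity Pursuit with $C^1$ Trivariate Splines

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how low the degree of a trivariate spline can be if the fitted surfaces are used only to identify latent groups of 3D point clouds. Published approximation theory for $C^r$ splines requires degree at least $6r+3$, whereas the existing grouping procedure is run with $C^1$ splines of degree two to four. We work with quasi-uniform triangulations whose vertices receive an arbitrarily small random perturbation. Degree $4r+1$ suffices to recover the number of groups and the membership, uniformly over smooth mean functions, and for $r=1$ this degree is sharp. Sharpness rests on a structure theorem: away from the boundary of a generically perturbed voxel triangulation, all $C^1$ quartic splines lie in a space of dimension 36, however fine the mesh. The penalized spline estimator then converges to a global polynomial regression. We also give triangulations on which the groups are recovered although no non-polynomial mean function can be approximated.

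## 1. Introduction

Penalized splines over tetrahedral partitions are a convenient tool for 3D point clouds on irregular domains, such as brain images (Li et al., 2024). Dong et al. (2026) use them for homogeneity pursuit. Each cloud is smoothed, the fits are merged by complete linkage, and a ratio criterion selects the number of groups. Their analysis deduces correct grouping from consistency of the individual fits.

Consistency depends on the degree $d$ and smoothness $r$ of the spline. Full approximation order is available for $d\ge 8r+1$ (Lai and Schumaker, 2007) and $d\ge6r+3$ (Lai, 1989). Li et al. (2024) assume the latter, and Lai (2024) reports that little is understood below it. For $r=1$ this means $d\ge9$, while Dong et al. (2026) compute with $d=2,3,4$. A low degree might still be enough, since grouping only requires different means to have different fits. We therefore ask: *what is the least degree at which the fits retain the group structure?*

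The closest earlier work concerns dimensions of spline spaces. Alfeld et al. (1993) found the generic dimension for $r=1$ and $d\ge8$. In their formula the number of tetrahedra has coefficient $d(d-1)(d-5)/6$, which hints at a change at degree five, outside its proved range. Further counts and bounds appear in Mourrain and Villamizar (2014), DiPasquale and Villamizar (2020b), and Scott and Tscherpel (2023). Hecklin et al. (2006) treat the unperturbed voxel triangulation. Degeneracy in low degree is known on regular planar meshes (de Boor and DeVore, 1983), on generic planar triangulations with triangular boundary (Whiteley, 1991), and on generic vertex stars (DiPasquale and Villamizar, 2020a). The last result quickly disposes of $C^1$ cubics. It cannot decide quartics, because every vertex star carries many non-polynomial ones.

The paper makes three contributions. First, we determine all $C^1$ quartic splines in the interior of a generic voxel triangulation and identify the limit of the penalized estimator. Second, we prove exact group recovery in degree $4r+1$ without any approximation theorem, allowing the separation between groups to vanish. These two results locate the threshold for $r=1$. Third, we show that grouping can succeed where estimation is impossible.

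Section 2 describes the model and the procedure. Section 3 states the assumptions and results, and Section 4 concludes. Proofs are in Appendix A.

## 2. Model and Estimation Methodology

We observe $n$ point clouds at common locations $\boldsymbol p_1,\dots,\boldsymbol p_N\in\Omega\subset\mathbb R^3$:
$$
Y_{ij}=\mu_i(\boldsymbol p_j)+\varepsilon_{ij},\qquad \mu_i=g_k\ \text{ for } i\in\mathcal G_k .
$$
The partition $\{\mathcal G_1,\dots,\mathcal G_{K_0}\}$ of $\{1,\dots,n\}$ and the number $K_0$ are unknown. Write $\langle f,g\rangle_N=N^{-1}\sum_jf(\boldsymbol p_j)g(\boldsymbol p_j)$, with norm $\|f\|_N$, and $\|f\|_{1,N}=\langle |f|,1\rangle_N$.

### 2.1 Trivariate Splines over Triangulations

Let $\mathcal P_d$ be the polynomials of degree at most $d$. The space $\mathcal S^r_d(\triangle)$ consists of the $C^r$ functions whose restriction to each tetrahedron $\tau\in\triangle$ is in $\mathcal P_d$. Throughout, $r\ge1$.

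A triangulation with longest edge $|\triangle|$ is *$\beta$-quasi-uniform* if every inradius is at least $|\triangle|/\beta$. The *star* of a vertex consists of the tetrahedra containing it. A complex is *generic* if its vertex coordinates are algebraically independent over $\mathbb Q$. An *Alfeld split* divides each tetrahedron of a triangulation into four at its barycenter.

The *Freudenthal triangulation* cuts each voxel of $\mathbb Z^3$ into six tetrahedra around the diagonal in direction $(1,1,1)$. Color $z\in\mathbb Z^3$ by $z_1+z_2+z_3 \bmod 4$. Each tetrahedron $\tau$ has one vertex $v_c$ of each color $c$, with barycentric coordinate $\lambda_c$. On any triangulation with this connectivity, define
$$
\chi|_\tau=\det(v_1-v_0,\,v_2-v_0,\,v_3-v_0)\,\lambda_0\lambda_1\lambda_2\lambda_3 .
$$
This quartic alternates in sign between adjacent tetrahedra. It is $C^1$, because the determinant times $\lambda_c$ is the same affine function on both sides of the face opposite $v_c$.

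### 2.2 Preliminary Fits and Estimation of the Groups

We use the procedure of Dong et al. (2026) unchanged. The fit $\widehat\mu_i$ minimizes
$$
\sum_{j=1}^N\{Y_{ij}-s(\boldsymbol p_j)\}^2+h_i\,\mathcal E(s),\qquad \mathcal E(s)=\int_\Omega\|\nabla^2s\|_F^2,
$$
over $s\in\mathcal S_d^r(\triangle)$. Complete linkage on the distances $\|\widehat\mu_i-\widehat\mu_{i'}\|_{1,N}$, stopped at $K$ clusters, gives $\widehat{\mathcal G}_1,\dots,\widehat{\mathcal G}_K$. With $\bar\mu_k$ the average fit in $\widehat{\mathcal G}_k$, put
$$
\mathrm D(K)=\frac1K\sum_{k=1}^K\frac1{|\widehat{\mathcal G}_k|}\sum_{i\in\widehat{\mathcal G}_k}\|\widehat\mu_i-\bar\mu_k\|_{1,N},
\qquad
\widehat K=\operatorname*{arg\,min}_{1\le K\le\overline K}\frac{\mathrm D(K)}{\mathrm D(K-1)} .
$$
Values of $\mathrm D$ below a threshold $\varpi$ are replaced by zero. Both $\mathrm D(1)/\mathrm D(0)$ and $0/0$ are read as $1$.

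## 3. Asymptotic Theory

Limits are taken as $N\to\infty$, and $c,C$ denote positive constants independent of $N$. Let $P$ be the $\langle\cdot,\cdot\rangle_N$-orthogonal projection onto $\mathcal S^r_d(\triangle)$. Let $|f|_{m,\infty}$ be the largest supremum norm over $\mathbb R^3$ of the derivatives of $f$ of order $m$. We use the following assumptions.

**(C1)** $\Omega$ is a bounded connected Lipschitz polyhedron. The base triangulation $\triangle^0$ is $\beta$-quasi-uniform, with $\delta=|\triangle^0|\to0$. The triangulation $\triangle$ is obtained by moving each interior vertex $v$ to $v+\theta\delta U_v$. The $U_v$ are independent and uniform on the unit ball, and $0<\theta\le1/(6\beta)$ is fixed.

**(C2)** The locations are i.i.d., independent of $\triangle$, with a continuous positive density $\pi$ on $\overline\Omega$. Moreover, $N\delta^3/\log N\to\infty$ and $\log n=o(N)$.

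**(C3)** The errors are independent, centered, uniformly sub-Gaussian, and independent of $\triangle$ and the locations.

**(C4)** The penalties are nonrandom, and $0\le h_i\le\eta N\delta^4$ with $\eta\to0$.

**(C5)** The integers $2\le K_0<\overline K\le n$ are such that $K_0$ and $\overline K$ are fixed, and $|\mathcal G_k|\ge c_0n$. For a fixed integer $m\ge1$, $\|g_k\|_{W^{m,\infty}(\mathbb R^3)}\le C_0$. For $k\ne l$, $\|g_k-g_l\|_{L^1(\Omega)}\ge\omega$, where $\omega$ may depend on $N$.

We call $\triangle^0$ *of voxel type* if, on each compact subset of the interior of $\Omega$, it eventually agrees with a scaled Freudenthal triangulation.

**Remark 1.** The piecewise linear displacement in (C1) has Lipschitz constant at most $2\beta\theta\le1/3$. Hence $\triangle$ is a $2\beta$-quasi-uniform triangulation of $\Omega$. Its interior vertices are generic almost surely. The bound in (C4) follows from the penalty condition of Dong et al. (2026) when there are $O(N^{3/4})$ tetrahedra.

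We begin with a deterministic description of the low-degree spaces.

**Theorem 1.**

*(i) If a vertex $z$ and all its neighbors are interior vertices with generic stars, every $s\in\mathcal S^1_3(\triangle)$ is a single polynomial on the star of $z$.*

*(ii) There is an absolute constant $R$ with the following property. Suppose $\triangle$ contains a generic copy of the Freudenthal complex on the lattice points within sup-distance $R$ of $z$. Then every $s\in\mathcal S^1_4(\triangle)$ satisfies*
$$
s=\varphi+t\chi,\qquad \varphi\in\mathcal P_4,\quad t\in\mathbb R,
$$
*on the star of $z$. The pair $(\varphi,t)$ is the same throughout any edge-connected set of such vertices.*

**Remark 2.** Part (i) is a short consequence of DiPasquale and Villamizar (2020a). Part (ii) is the main structural result, and it needs genericity. On the exact lattice, the box spline with directions $e_1,e_1,e_2,e_2,e_3,e_3,e_1+e_2+e_3$ is a compactly supported $C^1$ quartic whose translates sum to one (de Boor et al., 1993). An arbitrarily small perturbation thus reduces the interior dimension from order $\delta^{-3}$ to $36$.

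Theorem 2 gives the statistical consequences. Write $g^{[d]}$ for the $L^2(\pi)$ projection of $g$ onto $\mathcal P_d$.

**Theorem 2.** *Assume (C1)–(C4) and $r=1$. Suppose that $d\le3$, or that $d=4$ and $\triangle^0$ is of voxel type.*

*(i) For fixed continuous $g_1,\dots,g_{K_0}$ on $\overline\Omega$,*
$$
\max_{i\le n}\|\widehat\mu_i-\mu_i^{[d]}\|_{L^2(\Omega)}\to0\quad\text{in probability}.
$$

*(ii) Fix a $37$-dimensional space $\mathcal V$ of smooth functions supported in a closed ball in the interior of $\Omega$. With probability tending to one, there is $f\in\mathcal V$ with $\|f\|_{L^1}=1$ and $Pf=0$. For the means $g_k=k\omega f$, the fits $\widehat\mu_1,\dots,\widehat\mu_n$ do not depend on the partition.*

**Remark 3.** Part (i) shows that Theorem 1 of Dong et al. (2026), stated for all $d\ge1$, needs a lower bound on $d$ in terms of $r$. Our result is asymptotic, and says nothing about the particular coarse meshes in their experiments. The function in part (ii) depends on the mesh and the locations, but not on the errors.

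From degree $4r+1$ on, the projection retains a fixed fraction of every smooth contrast.

**Theorem 3.** *Assume (C1) and (C2). Suppose that $d\ge4r+1$, or that $(r,d)=(1,4)$ and $\triangle^0$ is an Alfeld split. For each $m\ge1$ there are $c,C>0$ such that, with probability tending to one,*
$$
\|Pf\|_{1,N}\ \ge\ c\,\|f\|_{L^1(\Omega)}-C\{\delta\log(1/\delta)\}^m|f|_{m,\infty}
\qquad\text{for all } f\in W^{m,\infty}(\mathbb R^3).
$$

We say that the groups are recovered *uniformly* if, with probability tending to one, $\widehat K=K_0$ and $\{\widehat{\mathcal G}_k\}=\{\mathcal G_k\}$ simultaneously for all means and partitions allowed by (C5).

**Theorem 4.** *Assume the hypotheses of Theorem 3 and (C3)–(C5). Put*
$$
\rho_N=\{\delta\log(1/\delta)\}^m+\eta+\sqrt{(\delta^{-3}+\log n)/N}.
$$
*If $\rho_N=o(\varpi)$ and $\varpi=o(\omega)$, the procedure of Section 2.2 recovers the groups uniformly.*

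**Remark 4.** The exponent $m$ is not capped by $d+1$. Take $\delta\asymp N^{-1/(2m+3)}$, small penalties and $\log n=O(\log N)$. Quintics then separate groups at distance $N^{-m/(2m+3)}$, up to logarithms, for every $m$. A similar absence of saturation is known for histogram tests (Arias-Castro et al., 2018).

Combining Theorems 2(ii) and 4 gives the threshold.

**Corollary 5.** *Let $r=1$, assume (C1)–(C5), and let $\omega$ be a sufficiently small constant. Uniform recovery from the preliminary fits is possible as follows.*

| Degree | Uniform recovery |
|---|---|
| $d\le3$ | impossible for every base triangulation |
| $d=4$ | impossible for voxel type, possible for Alfeld splits |
| $d\ge5$ | possible for every base triangulation |

Our last result shows that grouping is strictly less demanding than estimation.

**Theorem 6.** *Let $\Omega$ be a cube and $(r,d)=(1,4)$. There are base triangulations satisfying (C1) for which Theorems 3 and 4 remain valid, while almost surely*
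$$
\liminf_{N\to\infty}\ \inf_{s\in\mathcal S^1_4(\triangle)}\|g-s\|_{L^2(\Omega)}>0
\qquad\text{for every } g\in C(\overline\Omega)\setminus\mathcal P_4 .
$$

## 4. Conclusion

Five is the least degree at which $C^1$ spline fits retain latent groups on all perturbed quasi-uniform triangulations. Below it, refining the mesh may add no flexibility in the interior of the domain.

Three questions remain open here. First, we do not know whether the perturbation can be removed for $4r+1\le d\le4r+3$. For $d\ge4r+4$ it can, since the functions $(\lambda_0\lambda_1\lambda_2\lambda_3)^{r+1}$ make every cell in Section A.5 good. Second, we have not shown that $4r+1$ is sharp for $r\ge2$. Third, Theorem 4 does not assert that the quintic fits are themselves consistent.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

We use the following consequence of Theorem 1.3 of DiPasquale and Villamizar (2020a), which builds on Whiteley (1991).

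**Lemma A.1.** *On the generic star of an interior vertex, a $C^r$ spline that is homogeneous about that vertex, of degree at most $\lfloor(3r+1)/2\rfloor$, is a single polynomial.*

The homogeneous components of a spline on a star are splines. So on such a star, the pieces of a $C^1$ spline share their derivatives up to order two at the center, and every $C^2$ cubic spline is a polynomial.

**Part (i).** Take a triangle containing $z$, in the plane $\ell=0$. The jump of $s$ across it is $\ell^2q$ with $q$ affine. Second derivatives agree at the three vertices, so $q$ vanishes there and is a multiple of $\ell$. Thus $s$ is $C^2$ on the star of $z$, and hence a polynomial there.

**Part (ii).** We add voxels one at a time and find one that imposes no new condition. Moving its new vertex then yields additional identities. Exploiting genericity in this way is in the spirit of rigidity theory (Connelly, 2005).

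Identify a point $v$ with $(1,v)\in\mathbb R^4$. Identify a quartic with its blossom, a symmetric $4$-linear form on $\mathbb R^4$ (Ramshaw, 1989). For a complex $\mathcal K$, let $W(\mathcal K)$ be the space of families $(s_\tau)_{\tau\in\mathcal K}$ of such forms for which:

- $Q_v:=s_\tau[v,v,\cdot,\cdot]$ is the same for all $\tau$ containing the vertex $v$;
- $s_\tau[u,v,w,\cdot]$ is the same for all $\tau$ containing the triangle $uvw$.

Note that $Q_u(v,v)=Q_v(u,u)$ on each edge. By Lemma A.1, a $C^1$ quartic spline restricts to an element of $W(\mathcal K)$ if all vertices of $\mathcal K$ are interior with generic stars in $\triangle$.

The coefficients of the defining equations are integer polynomials in the vertex coordinates. Hence $\dim W(\mathcal K)$ is the same for all generic positions, embedded or not.

*Step 1: extension across a voxel is unique.* Consider a block of $b^3$ voxels with lower corners in $\{0,\dots,b-1\}^3$. Let $\mathcal K_0$ consist of the voxels whose lower corner has a zero coordinate. Add the other $(b-1)^3$ voxels in order of increasing coordinate sum, obtaining $\mathcal K_0\subset\mathcal K_1\subset\cdots$.

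Let the voxel added at step $j$ have lower corner $w$, upper corner $x$, and other corners $a_1,\dots,a_6$ in cyclic order. Its tetrahedra are $\tau_i=wxa_ia_{i+1}$. Only $x$ is new, and each triangle $wa_ia_{i+1}$ belongs to $\mathcal K_{j-1}$.

An element of $W(\mathcal K_{j-1})$ therefore supplies $Q_w$, the $Q_{a_i}$, and the linear forms $\Lambda_i=s[w,a_i,a_{i+1},\cdot]$. These satisfy
$$
\Lambda_i(w)=Q_w(a_i,a_{i+1}),\quad \Lambda_i(a_i)=Q_{a_i}(w,a_{i+1}),\quad \Lambda_i(a_{i+1})=Q_{a_{i+1}}(w,a_i).\tag{A.1}
$$
Since $w,a_i,a_{i+1},a_{i-1}$ form a basis, we can define bilinear forms $M_i$ by
$$
M_i(y,w)=Q_w(a_i,y),\qquad M_i(y,a_i)=Q_{a_i}(w,y),
$$
$$
M_i(y,a_{i+1})=\Lambda_i(y),\qquad M_i(y,a_{i-1})=\Lambda_{i-1}(y).
$$
They do not involve the position of $x$.

In any extension to $\mathcal K_j$, the form $s_{\tau_i}[w,a_i,x,\cdot]=s_{\tau_{i-1}}[w,a_i,x,\cdot]$ agrees with $M_i(x,\cdot)$ on this basis. Consequently,
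$$
\begin{aligned}
Q_x(w,w)&=Q_w(x,x), & Q_x(w,a_i)&=M_i(x,x),\\
Q_x(a_i,a_i)&=Q_{a_i}(x,x), & s_{\tau_i}[w,a_i,a_{i+1},x]&=\Lambda_i(x).
\end{aligned}\tag{A.2}
$$

Suppose the element of $W(\mathcal K_{j-1})$ is zero. Then $Q_x(w,\cdot)=0$, so $Q_x$ descends to $\mathbb R^4/\mathbb Rw$. Its quadratic form vanishes at the six points $a_i$. Six generic points lie on no conic, so $Q_x=0$. Each $s_{\tau_i}$ now vanishes on all quadruples of its vertices, and is zero. Thus restriction $W(\mathcal K_j)\to W(\mathcal K_{j-1})$ is injective.

*Step 2: some voxel imposes no condition.* The complex $\mathcal K_0$ has at most $18b^2$ tetrahedra, so $\dim W(\mathcal K_0)\le630b^2$. Fix $b$ with $(b-1)^3>630b^2$. By Step 1 the dimensions never increase, so at some step $j$ the dimension is unchanged and restriction is bijective.

Fix this $j$, the vertices of $\mathcal K_{j-1}$, and an element of $W(\mathcal K_{j-1})$. The element extends for every position of $x$ that keeps $\mathcal K_j$ generic, hence for almost every $x$. By (A.2), each linear relation $\alpha w+\sum_i\alpha_ia_i=0$ gives
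$$
\alpha Q_w(x,x)+\sum_i\alpha_iM_i(x,x)=0
$$
for almost every $x$, and therefore identically.

It follows that there is a trilinear form $A(y;y',y'')$, symmetric in its last two arguments, such that $A(w;\cdot,\cdot)=Q_w$ and $A(a_i;\cdot,\cdot)$ is the symmetric part of $M_i$. Return $x$ to its actual position. By (A.2), $A(\cdot\,;x,x)=Q_x(w,\cdot)$.

*Step 3: the structure on that voxel.* Using (A.1) and checking on the basis $w,a_i,a_{i\pm1}$, we find $M_i(w,\cdot)=M_i(\cdot,w)$ and $M_i(a_i,\cdot)=M_i(\cdot,a_i)$. Also $M_{i\pm1}(a_i,a_i)=Q_{a_i}(w,a_{i\pm1})$. Checking again on that basis gives, for all $y$,
$$
A(y;w,\cdot)=Q_w(y,\cdot),\qquad A(y;a_i,a_i)=Q_{a_i}(w,y)=A(a_i;a_i,y).\tag{A.3}
$$

Put $B(y,y';y'')=A(y;y',y'')-A(y';y,y'')$. By (A.3), $B$ vanishes when any argument is $w$. It therefore descends to the three-dimensional space $\mathbb R^4/\mathbb Rw$. Being alternating in its first two arguments, it equals $\det(y,y',\Gamma y'')$ there, for some linear map $\Gamma$.

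By (A.3), $B(\cdot,a_i;a_i)=0$, so every $a_i$ is an eigenvector of $\Gamma$. Four eigenvectors in general position force $\Gamma$ to be scalar. The cyclic sum of $B$ is zero by its definition, so the scalar is zero. Hence $A$ is symmetric.

The symmetric form $G_i=s_{\tau_i}[w,\cdot,\cdot,\cdot]-A$ vanishes when an argument is $w$, and when two arguments are the same vertex of $\tau_i$. It is thus determined by $G_i(x,a_i,a_{i+1})$. The linear form $G_i(x,a_i,\cdot)=G_{i-1}(x,a_i,\cdot)$ vanishes at $w,x,a_i$, so it equals $t_i\det(w,x,a_i,\cdot)$ for some $t_i$. Computing $G_i(x,a_i,a_{i+1})$ from both faces gives $t_{i+1}=-t_i$.

The blossom of $\chi$ on $\tau_i$ vanishes whenever a vertex is repeated. The colors of the $a_i$ alternate, so its remaining value is $\pm(-1)^i\det(w,x,a_i,a_{i+1})/24$, with a sign independent of $i$. We have proved:

$(\star)$ *For some $t$, the form $(s-t\chi)_\tau[w,\cdot,\cdot,\cdot]$ is the same for all six tetrahedra $\tau$ around $wx$.*

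*Step 4: from one voxel to all.* Put $e_4=-e_1-e_2-e_3$. The Freudenthal tetrahedra are exactly the closed lattice paths using each of $e_1,\dots,e_4$ once. The four edges of such a path each lie in six tetrahedra; call them *hexagonal*. The other two edges each lie in four tetrahedra. Every triangle has two hexagonal edges and one other edge.

Translations, negation and permutations of $e_1,\dots,e_4$ are automorphisms of the abstract complex. They act transitively on oriented hexagonal edges. They permute the colors, so relabeling changes $\chi$ at most by sign. Apply Steps 1–3 to images of the block under these automorphisms. For $R$ a large enough constant, $(\star)$ then holds at every oriented hexagonal edge within lattice distance five of $z$, with $t$ possibly depending on the edge.

Let $uvw$ be a triangle near $z$, shared by $\tau=uvwa$ and $\tau'=uvwa'$. Write the jumps of $s$ and $\chi$ across it as $\ell^2q$ and $\ell^2q_\chi$, and regard $q,q_\chi$ as symmetric bilinear forms. The blossom of $\ell^2q_\chi$ at $(u,v,a,a)$ is $\ell(a)^2q_\chi(u,v)/6$.

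Now $\chi_\tau[u,v,a,a]=0$, whereas $\chi_{\tau'}[u,v,a,a]$ is a nonzero multiple of $\lambda_w(a)\lambda_{a'}(a)$, in barycentric coordinates of $\tau'$. This is nonzero by genericity. Thus $q_\chi(u,v)\ne0$, and likewise for the other two pairs of vertices.

If a hexagonal edge of the triangle starts at $u$, then $(\star)$ gives $(q-tq_\chi)(u,\cdot)=0$. Hence
$$
t=\frac{q(u,v)}{q_\chi(u,v)}=\frac{q(u,w)}{q_\chi(u,w)} .
$$
Each vertex of the triangle lies on one of its hexagonal edges. So all oriented hexagonal edges of the triangle have the same $t$. Passing around each tetrahedron and across shared faces shows that $t$ is constant near $z$.

The form $q-tq_\chi$ now has $u,v,w$ in its kernel, so it is a multiple of $\ell^2$. Every jump of $s-t\chi$ is therefore a multiple of $\ell^4$. Around the non-hexagonal edge of a triangle, four such jumps sum to zero. Fourth powers of four pairwise non-proportional binary linear forms are linearly independent, so all these jumps vanish. Hence $s-t\chi$ is a polynomial on the star of $z$.

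Finally, $q_\chi\neq0$ shows that two adjacent tetrahedra determine $(\varphi,t)$. The stars of neighboring vertices share such a pair, which gives the last assertion. ∎

### A.2 Reduction to the Projection

**Lemma A.2.** *Under (C1) and (C2), uniformly over $\tau\in\triangle$ and $\varphi\in\mathcal P_{2d}$,*
$$
\Big|\langle\varphi,\mathbf 1_\tau\rangle_N-\int_\tau\varphi\pi\Big|\le o_p(1)\,\delta^3\|\varphi\|_{\infty,\tau}.
$$
*In particular, $\|s\|_N\asymp\|s\|_{L^2}$ on $\mathcal S_d^r(\triangle)$ with probability tending to one.*

*Proof.* A Bernstein basis polynomial restricted to $\tau$ is bounded by one and has variance $O(\delta^3)$. By Bernstein's inequality, its deviation exceeds $\zeta\delta^3$, for $\zeta\le1$, with probability at most $2\exp(-c\zeta^2N\delta^3)$. Take a union bound over the $O(\delta^{-3})$ basis polynomials, and use equivalence of norms on a reference tetrahedron. ∎

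**Lemma A.3.** *Under (C1)–(C4), uniformly over mean functions bounded by a constant,*
$$
\max_i\|\widehat\mu_i-P\mu_i\|_N=O_p\Big(\eta+\sqrt{(\delta^{-3}+\log n)/N}\Big).
$$

*Proof.* Define the positive semidefinite operator $\mathsf E$ on the spline space by $N\langle\mathsf Es,s\rangle_N=\mathcal E(s)$. Then
$$
\widehat\mu_i=(I+h_i\mathsf E)^{-1}(P\mu_i+P\varepsilon_i).\tag{A.4}
$$
The inverse inequality $\mathcal E(s)\le C\delta^{-4}\|s\|_{L^2}^2$ and Lemma A.2 give $\|h_i\mathsf E\|\le C\eta$. Hence
$$
\|\widehat\mu_i-P\mu_i\|_N\le C\eta\|\mu_i\|_N+\|P\varepsilon_i\|_N .
$$
The unit sphere of the spline space has a $1/2$-net of size $\exp(C\delta^{-3})$. For each $s$ in the net, $\langle\varepsilon_i,s\rangle_N$ is conditionally sub-Gaussian with variance proxy $C/N$. A union bound over the net and over $i$ completes the proof. ∎

### A.3 Proof of Theorem 2

Let $\Omega'$ be a connected open set whose closure lies in the interior of $\Omega$. By Theorem 1, for large $N$, almost surely every spline equals $\varphi+t\bar\chi$ on $\Omega'$. Here $\varphi\in\mathcal P_d$ and $\bar\chi=\delta^{-3}\chi$, and the second term is absent if $d\le3$.

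**Part (ii).** Let $\Omega'$ contain the ball. Then $Pf=0$ imposes at most $36$ linear conditions on $f\in\mathcal V$, so it has a nonzero solution. By (A.4), each fit then depends only on its errors.

**Part (i).** For $d=4$, we first show that $\int_{\Omega'}\psi\bar\chi=o_p(1)$ for each fixed $\psi\in L^2(\Omega')$. We have $\int_\tau\chi=\pm\operatorname{vol}(\tau)^2/140$, with signs alternating around the diagonal of a voxel. Reflection through the center of the base voxel preserves the law of the perturbation. It exchanges $\tau_i$ with $\tau_{i+3}$, which has the opposite sign.

The integral of $\bar\chi$ over a perturbed voxel therefore has mean zero, and it is $O(\delta^3)$. Voxels without a common vertex give independent integrals. For continuous compactly supported $\psi$, replace $\psi$ on each perturbed voxel by its value at the base center. This costs $o(1)$ and leaves a centered sum of variance $O(\delta^3)$. Since $\bar\chi$ is bounded, the claim extends to $L^2(\Omega')$.

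Put $f=g_k-g_k^{[d]}$. Since $P$ fixes polynomials of degree $d$, Lemmas A.2 and A.3 reduce the assertion to
$$
\|Pf\|_N=\sup_{\|s\|_N\le1}\langle f,s\rangle_N=o_p(1).
$$
Approximating $f$ by piecewise constants and using Lemma A.2 gives $\langle f,s\rangle_N=\int fs\pi+o_p(1)$, uniformly over these $s$.

Let $\Omega'$ contain a fixed ball. On that ball, $\bar\chi$ has $L^2$ norm bounded below and is asymptotically orthogonal to $\mathcal P_d$. So with probability tending to one, $\|\varphi\|_{\infty,\Omega}+|t|\le C$ for all these $s$, with $C$ independent of $\Omega'$. As $\int f\varphi\pi=0$,
$$
\Big|\int_\Omega fs\pi\Big|\le\Big|\int_{\Omega\setminus\Omega'}f(s-\varphi)\pi\Big|+\Big|t\int_{\Omega'}f\bar\chi\pi\Big|\le C\operatorname{vol}(\Omega\setminus\Omega')^{1/2}+o_p(1).
$$
Let $\Omega'$ exhaust $\Omega$. ∎

### A.4 Locally Supported Splines

For a finite complex $\mathcal K$, let $\mathcal S_0(\mathcal K)$ be the space of $C^r(\mathbb R^3)$ functions that are piecewise in $\mathcal P_d$ on $\mathcal K$ and zero outside. The hypotheses on the degree and the base triangulation in Theorem 3 enter only through the following property.

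**(S)** There is a constant $L$ such that every axis-parallel cube of side $L\delta$ in $\Omega$ contains, at distance at least $\delta$ from its boundary, a subcomplex $\mathcal K$ of $\triangle^0$ with $\mathcal S_0(\mathcal K)\ne0$ for every value of the perturbation.

**Lemma A.4.** *Property (S) holds if $d\ge4r+1$. It also holds if $(r,d)=(1,4)$ and $\triangle^0$ is an Alfeld split.*

*Proof.* Let $\mathcal K$ consist of the tetrahedra in the concentric cube of side $(L-2)\delta$. Let $V,E,F,T$ count its vertices, edges, triangles and tetrahedra. Call a vertex *inner* if its whole star lies in $\mathcal K$.

By quasi-uniformity, $V\ge cL^3$, and only $O(L^2)$ simplices have a non-inner vertex. By Euler's formula, an inner vertex lying in $k$ tetrahedra has $2+k/2$ neighbors. Hence
$$
F=2T+O(L^2),\qquad E=T+V+O(L^2).\tag{A.5}
$$

For the first assertion it suffices to take $d=4r+1$. Let $I_\sigma\subset\mathcal P_d$ consist of the polynomials whose derivatives up to order $r$ vanish on the simplex $\sigma$. Put $m_k=\dim\mathcal P_d/I_\sigma$ for $\dim\sigma=k$. Following Billera (1988), the simplicial boundary maps give a chain complex
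$$
\bigoplus_{\text{tetrahedra}}\mathcal P_d\xrightarrow{\ \partial_3\ }\bigoplus_{\text{triangles}}\mathcal P_d/I_\sigma\xrightarrow{\ \partial_2\ }\bigoplus_{\text{edges}}\mathcal P_d/I_\sigma .
$$
Boundary simplices are included, so $\ker\partial_3=\mathcal S_0(\mathcal K)$. Therefore
$$
\dim\mathcal S_0(\mathcal K)\ge m_3T-m_2F+m_1E-\dim\operatorname{coker}\partial_2.\tag{A.6}
$$

The dual of the cokernel consists of families of functionals $\xi_{uv}=-\xi_{vu}\in I_{uv}^\perp$ with $\xi_{uv}+\xi_{vw}+\xi_{wu}=0$ on each triangle. Let $\mathcal D_u$ be the functionals depending only on derivatives up to order $2r$ at $u$.

Fix a tetrahedron containing $uvw$, and use its barycentric monomials $\lambda^\alpha$, $|\alpha|=4r+1$. In the dual basis:

- $I_{uv}^\perp$ consists of the functionals supported on $\{\alpha_u+\alpha_v\ge3r+1\}$;
- $\mathcal D_u$ consists of those supported on $\{\alpha_u\ge2r+1\}$.

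In particular $\mathcal D_u\cap\mathcal D_v=0$. By symmetry between $u$ and $v$, $\dim(\mathcal D_u\cap I_{uv}^\perp)\le m_1/2$.

If $\xi_{uv}(\lambda^\alpha)\ne0$, then $\xi_{wu}$ or $\xi_{vw}$ is also nonzero at $\lambda^\alpha$. In the first case $2\alpha_u+\alpha_v+\alpha_w\ge6r+2$, so $\alpha_u\ge2r+1$. In the second case $\alpha_v\ge2r+1$. Thus there is a unique decomposition
$$
\xi_{uv}=\psi_{u,v}-\psi_{v,u},\qquad \psi_{u,v}\in\mathcal D_u\cap I_{uv}^\perp,\quad \psi_{v,u}\in\mathcal D_v\cap I_{uv}^\perp .
$$
Since $\xi_{vw}$ vanishes on $\{\alpha_u\ge2r+1\}$, the triangle relation gives $\psi_{u,v}=\psi_{u,w}$. An inner vertex $u$ has a connected link, so $\psi_{u,v}$ does not depend on $v$. It follows that $\dim\operatorname{coker}\partial_2\le m_1V/2+O(L^2)$.

Among the monomials $x^iy^jz^k$ of degree at most $4r+1$, $m_2$ counts those with $i\le r$, and $m_1$ counts those with $i+j\le r$. Hence
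$$
m_3-2m_2+m_1=\#\{i,j>r\}-\#\{i,j\le r<i+j\}=\binom{2r+2}{3}-\sum_{l=1}^rl(l+2r+1)=0 .
$$
By (A.5) and (A.6), $\dim\mathcal S_0(\mathcal K)\ge m_1V/2-O(L^2)$. This is positive for large $L$.

For the second assertion, use the notation of Section A.1. Choose a symmetric form $Q_v$ at each vertex, and the value of $s_\tau$ at the four distinct vertices of each tetrahedron. These are $10V+T$ parameters.

One equation $Q_u(v,v)=Q_v(u,u)$ per edge makes them define quartic pieces. One more equation per triangle $uvw$ makes the join $C^1$, since the jump of $s[u,v,w,\cdot]$ already vanishes at $u,v,w$. Setting all pieces with a non-inner vertex to zero takes $O(L^2)$ equations. Thus
$$
\dim\mathcal S_0(\mathcal K)\ge10V+T-E-F-O(L^2)=9V-2T-O(L^2).
$$
In an Alfeld split, every tetrahedron contains a vertex lying in only four tetrahedra. So $T\le4V$, and the bound is positive for large $L$. ∎

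A local spline with integral zero would be nearly orthogonal to smooth functions. We exclude this using the classical projective invariance of spline spaces. For an embedding $\mathbf x\in(\mathbb R^3)^V$ of a fixed abstract complex, write $\mathcal S_0(\mathbf x)$ for the corresponding space, and put
$$
\gamma(\mathbf x)=\sup\Big\{\int s:\ s\in\mathcal S_0(\mathbf x),\ \|s\|_\infty\le1\Big\}.
$$

**Lemma A.5.** *The set $Z=\{\mathbf x:\mathcal S_0(\mathbf x)\ne0,\ \gamma(\mathbf x)=0\}$ is Lebesgue null.*

*Proof.* Both $Z$ and $\gamma$ are semialgebraic, hence measurable. Let $\mathcal U_\varrho$ be the set of embeddings inside the ball of radius $\varrho$. For $|a|<1/(4\varrho)$, put $\Phi_a(y)=y/(1+a\cdot y)$, with inverse $\Phi_{-a}$.

For $\mathbf x\in\mathcal U_{2\varrho}$, the formula $s_a(y)=(1-a\cdot y)^ds(\Phi_{-a}y)$ defines an isomorphism $\mathcal S_0(\mathbf x)\to\mathcal S_0(\Phi_a\mathbf x)$. A change of variables gives
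$$
\int s_a=\int s(y)(1+a\cdot y)^{-d-4}\,dy=\sum_{k\ge0}\binom{-d-4}{k}\int s(y)(a\cdot y)^k\,dy .
$$
If $s\ne0$, some moment of $s$ is nonzero. This analytic function of $a$ is then nonzero almost everywhere. So for every $\mathbf x\in\mathcal U_{2\varrho}$, we have $\Phi_a\mathbf x\notin Z$ for almost every $a$.

By Fubini's theorem, there is an $a$ for which $\{\mathbf x\in\mathcal U_{2\varrho}:\Phi_a\mathbf x\in Z\}$ is null. This set contains the diffeomorphic image $\Phi_{-a}(Z\cap\mathcal U_\varrho)$. Thus $Z\cap\mathcal U_\varrho$ is null for every $\varrho$. ∎

### A.5 Proof of Theorem 3

By Lemma A.4, property (S) holds. Tile $\mathbb R^3$ by *cells* of side $L\delta$. Call a cell $\mathsf C\subset\Omega$ *good* if its interior supports a spline $s_{\mathsf C}$ with
$$
\|s_{\mathsf C}\|_\infty\le1,\qquad \int s_{\mathsf C}\ge c_1\delta^3 .
$$

Rescale a cell to $[0,L]^3$. The complex in (S) has one of finitely many combinatorial types, and its perturbed vertices have a uniformly bounded joint density. By Lemma A.5, the measure of the embeddings in $[0,L]^3$ with $\mathcal S_0\ne0$ and $\gamma<c_1$ tends to zero with $c_1$. We can therefore fix $c_1>0$ so that each cell's complex supplies such a spline with probability at least $3/4$. Different cells use disjoint sets of vertices, so these events are independent.

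Group the cells into *blocks* of $J^3$ cells, with $J=\lceil\log(1/\delta)\rceil$ and side $H=JL\delta$. By Hoeffding's inequality, with probability at least $1-C\delta^{-3}e^{-J^3/8}\to1$, at least half the cells of every block in $\Omega$ are good. By Lemma A.2 and uniform continuity of $\pi$, we may also assume that every good cell satisfies
$$
\langle1,s_{\mathsf C}\rangle_N\ge c\delta^3,\qquad \|s_{\mathsf C}\|_{1,N}\le C\delta^3 .
$$
These events do not involve $f$.

For a block $\mathsf B\subset\Omega$, let $q_{\mathsf B}$ be the Taylor polynomial of $f$ of degree $m-1$ at its center, and put $A_{\mathsf B}=\|q_{\mathsf B}\|_{\infty,\mathsf B}$. Since $\Omega$ is Lipschitz, fixed dilates of these blocks cover it. Taylor's theorem and equivalence of polynomial norms give
$$
\|f\|_{L^1(\Omega)}\le C\sum_{\mathsf B}H^3A_{\mathsf B}+CH^m|f|_{m,\infty}.\tag{A.7}
$$

By compactness of the unit sphere of $\mathcal P_{m-1}$, there is $\kappa=\kappa(m)>0$ such that $|q_{\mathsf B}|\ge\kappa A_{\mathsf B}$ on at least three quarters of $\mathsf B$. So at least $J^3/4$ good cells of $\mathsf B$ contain a point where this holds. The oscillation of $q_{\mathsf B}$ on a cell is at most $CA_{\mathsf B}/J$. For those cells and large $J$,
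$$
|\langle f,s_{\mathsf C}\rangle_N|\ge\delta^3\big(cA_{\mathsf B}-CH^m|f|_{m,\infty}\big).
$$
The $s_{\mathsf C}$ are bounded by one and have disjoint supports. Hence
$$
\|Pf\|_{1,N}\ge\sum_{\mathsf C\text{ good}}|\langle Pf,s_{\mathsf C}\rangle_N|=\sum_{\mathsf C\text{ good}}|\langle f,s_{\mathsf C}\rangle_N|\ge c\sum_{\mathsf B}H^3A_{\mathsf B}-CH^m|f|_{m,\infty}.
$$
Combine this with (A.7). ∎

### A.6 Proofs of Theorems 4 and 6

**Proof of Theorem 4.** By Lemma A.3 and Theorem 3, with probability tending to one the following hold for all configurations in (C5):
$$
\max_i\|\widehat\mu_i-P\mu_i\|_{1,N}\le\varpi/4,\qquad\min_{k\ne l}\|Pg_k-Pg_l\|_{1,N}\ge c\omega .
$$
For large $N$, every within-group distance is then smaller than every between-group distance. Complete linkage therefore merges only within groups until it reaches the true partition.

For $K\ge K_0$, each cluster lies in one group. So $\mathrm D(K)\le\varpi/2$, and it is set to zero.

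For $K<K_0$, some cluster contains two whole groups $k$ and $l$, each making up a fraction at least $c_0$ of it. If $\bar\mu$ is its average fit, then
$$
K\,\mathrm D(K)\ge c_0\big(\|Pg_k-\bar\mu\|_{1,N}+\|Pg_l-\bar\mu\|_{1,N}\big)-\varpi/4\ge c_0c\,\omega-\varpi/4 .
$$
Thus $\mathrm D(K)>\varpi$ for large $N$. The ratio is zero at $K_0$ and positive elsewhere, so $\widehat K=K_0$. ∎

**Proof of Theorem 6.** Start from the Freudenthal triangulation of $\Omega$. Mark a periodic array of blocks of $L_1^3$ voxels, with period $L_2$ in each coordinate. Apply the Alfeld split inside the marked blocks only. The result is quasi-uniform with an absolute constant.

For $L_1$ large, the second count in Lemma A.4 applies inside each marked block. So (S) holds, and the proofs of Theorems 3 and 4 apply.

Take $L_2>L_1+2R+4$. The lattice lines running midway between the blocks form a connected network. Theorem 1(ii) applies at all its vertices outside a boundary layer of width $O(\delta)$. Since $\chi$ vanishes at vertices, each spline $s$ agrees with a single $\varphi\in\mathcal P_4$ at the nodes $v$ of this network.

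Suppose $\|g-s\|_{L^2}\to0$ along a subsequence. Uniform continuity of $g$ and norm equivalence on each tetrahedron give
$$
\delta^3\sum_v|g(v)-\varphi(v)|^2\to0 .
$$
Up to a constant factor, these are Riemann sums over $\Omega$. The polynomials $\varphi$ are therefore bounded, and any of their limit points equals $g$. Hence $g\in\mathcal P_4$. ∎
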